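# The Least Order of a Robust Synergistic Hybrid Feedback under Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive synergistic controller of Casau, Sanfelice and Silvestre compensates $\ell$ matched parameters with $\ell$ real controller states. We determine how far this number can be lowered when the parameter lies in a known compact set $\Omega\subset\mathbb R^\ell$ and any finite number of logic modes may be used. We treat setpoint stabilization of smooth affine plants with a stabilizable linearization, a finite-mode nominal hybrid stabilizer, and parameters identifiable at the setpoint. The real controller states range over a set that is locally diffeomorphic to a convex set, and the switching threshold is positive. Among robust synergistic controllers with a compact state space and finite target sets, the least order is the least $d\ge1$ such that a finite covering space of $\Omega$ embeds in $\mathbb R^d$. For $s$-sparse parameters in a ball, the least order is $\min\{2s,\ell\}$, even if noncompact state spaces and infinite target sets are allowed. For $\Omega$ homeomorphic to $SO(3)$ and compact state spaces, it is four. In contrast, for $\dot x=u+\theta$, two real states suffice for every $\Omega$ if the controller may keep jumping at the target.

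## I. Introduction

### A. Background and Motivation

This paper concerns the memory needed to globally asymptotically stabilize a point $x^*$ for the plant

$$\dot x=f(x)+H(x)\big(u+\widehat W(x)\theta\big),\tag{1}$$

where $x$ evolves on a manifold $\mathcal X$, $u\in\mathbb R^m$ is the input, and $\theta$ is an unknown constant in a known compact set $\Omega\subset\mathbb R^\ell$.

Casau, Sanfelice and Silvestre [1] introduced robust synergistic hybrid feedback for problems of this kind. Their controller jumps when a reset lowers a parameter-dependent Lyapunov function by a positive threshold for all $\theta\in\Omega$ at once. Their general definition allows any compact $\Omega$. Their design for (1) takes $\Omega$ to be a ball and adds an $\ell$-dimensional estimator to a nominal controller.

Often $\Omega$ is much thinner than a ball, because few actuators are faulty or because $\theta$ depends nonlinearly on a few physical quantities. It is then natural to trade estimator states for logic modes. Consider

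$$\dot x_1=u_1+\theta_1,\qquad \dot x_2=u_2+\theta_2,\qquad \theta_1\theta_2=0,\quad|\theta|\le1 .$$

At most one actuator is biased, so one might store its index in a logic variable and its bias in a single integrator. Similarly, if instead $|\theta|=1$, one might estimate a single angle and wrap it around by resets.

Neither plan can be carried out by a robust synergistic controller. A positive threshold keeps every steady state outside the jump set. Steady states must therefore continue, without a change of mode, as $\theta$ moves through $\Omega$. We show that this observation leads to an exact formula for the least order.

### B. Literature Review

Synergistic feedback overcomes topological obstructions to global stabilization by hysteretic switching [2], [3]. Controller states that vary during flows are allowed in [1] and [4]. Logic-based switching is also known to remove several limitations of continuous adaptation [5]. We know of no earlier lower bound on the number of real states of such hybrid controllers that depends on the shape of $\Omega$.

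The closest results belong to regulation theory. The internal model principle bounds the order of linear regulators [6] and has nonlinear versions such as [7]. Marconi, Praly and Isidori [8] build continuous regulators whose order is about twice the dimension of the system generating the steady-state input. Marconi and Praly [9] reduce that order and obtain local lower bounds from observability decompositions. Natarajan and Weiss [10] study local regulators of minimal order. These works consider controllers without jumps. They allow output feedback and time-varying exogenous signals, which we do not.

Several ideas used below come from elsewhere. The Borsuk–Ulam theorem is a classical source of lower bounds for continuous encoders [11], and our test map for sparse vectors is a form of the van Kampen–Flores construction [12]. That $2s$ linear measurements determine an $s$-sparse vector is standard [13]. The link between embeddings and continuous representations of rotations is discussed in [14]. Topological properties of attraction basins of differential inclusions are studied in [15]. Our controller combines slow integral action [16], a search through finitely many candidates in a fixed order [17], and nonlinear damping.

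### C. Contributions

Under the assumptions of Section III, we obtain the following results.

1. When the target sets are finite and the controller state space is compact, the steady states form a finite covering space of $\Omega$.
2. Conversely, every finite covering space of $\Omega$ contained in $\mathbb R^d$ yields a robust synergistic controller of order $d$. No smoothness of $\Omega$ or of the covering is needed.
3. We prove lower bounds for arbitrary compact target sets. They show that the order $\ell$ in [1] is optimal for a ball, and remains optimal if only $\lceil\ell/2\rceil$ parameters can be nonzero. They also give the exact worst-case order $2k+1$ over parameter sets of dimension $k$.
4. We show by example that these bounds fail for well-posed hybrid controllers that may jump at the target.

Section II collects preliminaries, and Section III states the problem and the main theorem. Section IV proves the lower bounds, and Section V constructs the controller. Section VI computes least orders, and Section VII concludes.

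## II. Notation & Preliminaries

We write $\mathbb B$ for the closed unit ball, $t_+=\max\{t,0\}$, $|z|_S$ for the distance from $z$ to $S$, and $T_zS$ for the tangent cone. We abbreviate "outer semicontinuous" to osc.

A closed set $S\subset\mathbb R^n$ is *regular* if each of its points has an open neighborhood $U$ and a smooth diffeomorphism $\psi$ of $U$ onto an open set such that $\psi(S\cap U)=\psi(U)\cap P$ for a closed convex set $P$. Finite sets, closed convex sets, closed smooth submanifolds, and their products are regular. A regular set is locally path connected and has convex tangent cones.

For a nonempty compact $\Omega\subset\mathbb R^\ell$, define

$$\operatorname{cov}(\Omega):=\min\{d\ge1:\ \text{some compact }E\subset\mathbb R^d\text{ admits a surjective local homeomorphism }E\to\Omega\}.$$

Such maps are exactly the finite-sheeted coverings of $\Omega$. Clearly $\operatorname{cov}(\Omega)\le\ell$.

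Hybrid systems $(C,F,D,G)$, their solutions, and global asymptotic stability (GAS) are as in [18]. The *hybrid basic conditions* require that $C$ and $D$ be closed, that $F$ and $G$ be osc, locally bounded and nonempty on $C$ and $D$ respectively, and that $F$ be convex-valued. We use four known facts.

**(F1)** [18, Proposition 6.10]. Suppose that the basic conditions hold, $Z=C\cup D$ contains $G(D)$, and $F(z)\cap T_zZ\neq\emptyset$ on $Z\setminus D$. Then a nontrivial flow starts at each point of $Z\setminus D$, and bounded maximal solutions are complete.

**(F2)** [19], [18, Chapter 7]. Suppose that the basic conditions hold and a compact set $\mathcal A$ is globally pre-asymptotically stable. Then there is a smooth $V$, bounded above and below on $C\cup D\cup G(D)$ by class-$\mathcal K_\infty$ functions of $|z|_{\mathcal A}$, such that $\langle\nabla V(z),v\rangle\le-V(z)$ for $z\in C$, $v\in F(z)$, and $V(z^+)\le\frac25V(z)$ for $z\in D$, $z^+\in G(z)$.

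**(F3)** [20, Section 1.4]. Let $F$ be osc, bounded and convex-valued on a compact set $S$. Let $y_j:[0,T_j]\to S$ be absolutely continuous and satisfy, almost everywhere,

$$\dot y_j\in\operatorname{conv}F\big((y_j+\eta_j\mathbb B)\cap S\big)+\eta_j\mathbb B,\tag{2}$$

where $\eta_j\to0$ and $T_j\to T\in[0,\infty]$. Then the $y_j$ are uniformly Lipschitz, and a subsequence converges locally uniformly to a solution of $\dot y\in F(y)$ in $S$ of duration $T$.

**(F4)** Borsuk–Ulam [12]. A continuous map $\mathsf S^{k-1}\to\mathbb R^d$ with $d<k$ identifies a pair of antipodal points. An odd continuous map $\mathsf S^{k-1}\to\mathsf S^{k-1}$ is not null-homotopic.

## III. Problem Setup

Let $\mathcal X$ be a smooth submanifold without boundary that is closed in a Euclidean space. Let $f,H,\widehat W$ be smooth, with $f$ and the columns of $H$ tangent to $\mathcal X$. Put $W:=H\widehat W$.

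**Assumption 1.**

- **(S1)** $W(x^*)$ has full column rank.
- **(S2)** There is a smooth feedback $\kappa_l$ near $x^*$ such that $f_l:=f+H\kappa_l$ vanishes at $x^*$ and has a Hurwitz linearization there.
- **(S3)** There are a finite set $Q_0$, a continuous feedback $\kappa_0$, and data $C_0,D_0,G_0$ with $C_0\cup D_0=\mathcal X\times Q_0$ such that the system
$$\dot x=f(x)+H(x)\kappa_0(x,q),\ \ \dot q=0\ \text{ on }C_0,\qquad x^+=x,\ \ q^+\in G_0(x,q)\subset Q_0\ \text{ on }D_0$$
satisfies the basic conditions and has a nonempty globally pre-asymptotically stable subset of $\{x^*\}\times Q_0$.

A nominally synergistic setpoint controller with a finite logic set and a positive threshold provides (S3) [1, Corollary 1 and Theorem 1]. The plant $\dot x=u+\theta$ and the obstacle avoidance example of [1] satisfy Assumption 1. Our lower bounds use only (S1).

We now recall the controllers of [1, Definition 3]. Let $x_c\in\mathcal X_c$ be the controller state, and write $z=(x,x_c)\in Z:=\mathcal X\times\mathcal X_c$. The data are a feedback $\kappa$, set-valued maps $F_c,G_c,D_c$, functions $V_\theta=V(\cdot,\theta):Z\to[0,\infty]$, and a continuous threshold $\delta$. Define

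$$\mu_\theta(z):=V_\theta(z)-\min_{x_c'\in D_c(z)}V_\theta(x,x_c'),\qquad \mu:=\min_{\theta\in\Omega}\mu_\theta .$$

The closed loop is

$$\begin{aligned}\dot z&\in\Phi(z,\theta):=\{f(x)+H(x)\kappa(z)+W(x)\theta\}\times F_c(z),&&z\in C:=\{\mu\le\delta\},\\ z^+&\in\{x\}\times G_c(z),&&z\in D:=\{\mu\ge\delta\}.\end{aligned}\tag{3}$$

The controller is *robust synergistic* if conditions (C1)–(C10) of [1] hold. They can be grouped as follows.

- $V$ is jointly continuous. Each $V_\theta$ has compact sublevel sets, and its zero set is the *target set* $\mathcal A_\theta$.
- $D_c$ is osc, lower semicontinuous and locally bounded, and the minimum over $D_c$ above is finite. The maps $F_c,G_c$ are osc and locally bounded, and $F_c$ is convex-valued. The feedback $\kappa$ is defined and continuous wherever some $V_\theta$ is finite.
- $V_\theta$ is locally Lipschitz near $\{\mu_\theta\le\delta\}$, and its growth along flows in that set is bounded by a function $u_\theta\le0$. Moreover, $\mu_\theta$ has a positive lower bound on $\Psi_\theta\setminus\mathcal A_\theta$, where $\Psi_\theta$ is the largest subset of $\overline{u_\theta^{-1}(0)}$ that is weakly invariant for the flow.
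- $V_\theta(z)-V_\theta(x,x_c')\ge\mu(z)$ for all $\theta\in\Omega$, $z\in D$ and $x_c'\in G_c(z)$.

The closed loop (3) then satisfies the basic conditions [1, Lemma 4].

**Definition 1.** A robust synergistic controller with $\delta>0$ is a *synergistic regulator* if, for each $\theta\in\Omega$:

- **(R1)** $\mathcal A_\theta$ is a nonempty subset of $\{x^*\}\times\mathcal X_c$ and is GAS for (3);
- **(R2)** $V_\theta$ does not increase along flows of (3);
- **(R3)** $\Phi(z,\theta)\cap T_zZ\ne\emptyset$ for each $z\in Z\setminus D$.

It has *order* $d\ge1$ if $\mathcal X_c=Q\times K$ with $Q$ finite and $K\subset\mathbb R^d$ regular. We then write $x_c=(q,\xi)$. It is *bounded* if $K$ is compact, and it has *finite targets* if each $\mathcal A_\theta$ is finite.

Condition (R3) is the viability hypothesis of [1, Theorem 2]. Conditions (R1) and (R2) express what that theorem and its proof aim to deliver for a setpoint. We impose them as specifications, so our arguments do not depend on that theorem.

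The order counts stored real numbers, so a unit vector in the plane counts as two. Regularity of $K$ is our restriction, since [1] permits any closed $\mathcal X_c$. With a finite nominal logic set and a setpoint, the adaptive design of [1] has order $\ell$, a ball as $K$, and finite targets.

**Theorem 1.** *Suppose that Assumption 1 holds. For every nonempty compact $\Omega\subset\mathbb R^\ell$, the least order of a bounded synergistic regulator with finite targets is $\operatorname{cov}(\Omega)$.*

Necessity is Proposition 1 below. Sufficiency follows from Propositions 2 and 3.

## IV. Lower Bounds on the Order

Throughout this section, (S1) holds and a synergistic regulator of order $d$ is given. Neighborhoods and boundaries are relative to $Z$ or $\Omega$.

### A. Basic Properties of the Steady States

Let $E:=\{x_c:(x^*,x_c)\in\mathcal A_\theta\text{ for some }\theta\in\Omega\}$. This set is closed, because $V$ is continuous and $\Omega$ is compact.

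**Lemma 1.** *Each $\mathcal A_\theta$ is disjoint from $D$. There is a continuous surjection $\pi:E\to\Omega$ with $\mathcal A_\theta=\{x^*\}\times\pi^{-1}(\theta)$.*

*Proof.* If $a\in\mathcal A_\theta$, then $\mu(a)\le\mu_\theta(a)\le0<\delta(a)$, so $a\notin D$. By (F1), a nontrivial flow $z(\cdot)$ starts at $a$. By (R2) it stays in $\mathcal A_\theta$, so $x\equiv x^*$. Hence the continuous function $f(x^*)+H(x^*)\kappa(z(t))+W(x^*)\theta$ vanishes identically. If $L^*$ is a left inverse of $W(x^*)$, then

$$\theta=-L^*\big(f(x^*)+H(x^*)\kappa(a)\big).$$

This formula defines $\pi$ and shows that it is continuous. It is onto by (R1). ∎

Extend $\pi$ to a continuous $g:\mathcal X_c\to\mathbb R^\ell$ by Tietze's theorem.

Solutions to (3) need not be unique, and there need not be a continuous selection of them. The next lemma supplies a substitute.

**Lemma 2.** *For each $\theta_0\in\Omega$ there are compact neighborhoods $N$ of $\mathcal A_{\theta_0}$ and $O$ of $\theta_0$, and $c>0$, with the following property. Put $S:=\{(z,\theta)\in N\times O:V(z,\theta)\le c\}$. For each $\varepsilon\in(0,c)$ there is a continuous $\varphi:[0,1]\times S\to N$ such that*

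$$\varphi(0,z,\theta)=z,\qquad V_\theta(\varphi(t,z,\theta))\le V_\theta(z)+\varepsilon,\qquad V_\theta(\varphi(1,z,\theta))\le\varepsilon.\tag{4}$$

*Proof.* By Lemma 1, we can choose $N$ disjoint from $D$, so that $N\subset C$. Since $V_{\theta_0}>0$ on the compact set $\partial N$, there are $c$ and $O$ with $V>2c$ on $\partial N\times O$. Let $S':=\{(z,\theta)\in N\times O:V\le2c\}$. We apply (F3) on $S'$, treating $\theta$ as a constant state.

*Step 1: a uniform time.* There is $T>0$ such that every flow of duration $T$ in $S'$ ends with $V\le\varepsilon/2$. Otherwise, (R2) and (F3) would give a complete flow with $V\ge\varepsilon/2$, contrary to (R1).

*Step 2: smooth approximation.* Fix $\eta>0$. For $(z,\theta)\in S'$, choose $v\in\Phi(z,\theta)\cap T_zZ$ and a chart $\psi$ that identifies $Z$ near $z$ with a convex set $P$. The vector $D\psi(z)v$ is a limit of vectors $\lambda(y-\psi(z))$ with $y\in P$ and $\lambda\ge0$. Each affine field $\lambda(y-\cdot)$ is tangent to $P$ at all points of $P$. Pulling one back gives a smooth field near $z$ that is tangent to $Z$ and lies within $\eta$ of $v$.

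Cover $S'$ by finitely many balls of radius less than $\eta$, centered at such points $(z,\theta)$, on which these properties hold. Combine the fields using nonnegative smooth weights, compactly supported in these balls, whose sum is one on $S'$. The resulting field $Y_\eta(z,\theta)$ is smooth and compactly supported. It is tangent to $Z$ because the tangent cones are convex. By Nagumo's theorem its flow leaves $Z$ forward invariant. While in $S'$, its trajectories satisfy (2) with $\eta_j=\eta$.

*Step 3: passage to the limit.* We claim that, for small $\eta$, every trajectory of $Y_\eta$ from $(z,\theta)\in S$ satisfies $V<V(z,\theta)+\varepsilon$ on $[0,T]$ and $V\le\varepsilon$ at time $T$. Until the first inequality fails, the trajectory cannot reach $\partial N$, so it stays in $S'$.

Suppose that the claim fails along a sequence $\eta_j\to0$. Stop each offending trajectory when $V$ has first increased by $\varepsilon$, or at time $T$ if this does not happen. By (F3), a subsequence converges to a flow of (3) in $S'$. Either $V$ increases by $\varepsilon$ along this flow, or the flow has duration $T$ and ends with $V\ge\varepsilon$. The first case contradicts (R2), and the second contradicts Step 1.

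Now let $\varphi(t,\cdot,\cdot)$ be the flow of $Y_\eta$ at time $tT$. ∎

Note that $\varphi$ keeps $q$ constant, since $Q$ is finite. Also, by compactness and Lemma 1,

$$\varrho(\varepsilon):=\max\big\{|g(x_c)-\theta|+|x_c|_E:\ (z,\theta)\in N\times O,\ V(z,\theta)\le\varepsilon\big\}\to0\quad\text{as }\varepsilon\to0.\tag{5}$$

### B. Finite Target Sets

**Proposition 1.** *If the regulator has finite targets, then $\pi:E\to\Omega$ is a local homeomorphism. If it is also bounded, then $d\ge\operatorname{cov}(\Omega)$.*

*Proof.* Let $e\in E$, $a=(x^*,e)$ and $\theta_0=\pi(e)$, and apply Lemma 2. Choose an open path-connected neighborhood $B$ of $a$ such that $\overline B\subset N$, $\overline B\cap\mathcal A_{\theta_0}=\{a\}$, and $V_{\theta_0}<c$ on $\overline B$. There are $c'\in(0,c)$ and a compact neighborhood $O'\subset O$ of $\theta_0$ such that, for all $\theta\in O'$,

$$V_\theta\le c\text{ on }\overline B,\qquad V_\theta>2c'\text{ on }\partial B,\qquad V_\theta(a)\le c'.$$

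Fix $\theta\in O'$. For $\varepsilon<c'$, (4) prevents the path $\varphi(\cdot,a,\theta)$ from reaching $\partial B$, so $\min_{\overline B}V_\theta\le\varepsilon$. Letting $\varepsilon\to0$ shows that $\mathcal A_\theta\cap\overline B$ is nonempty. This intersection lies in $B$.

Suppose that it contains $a_1$ and $a_2$, and join them by a path $\beta$ in $B$. Concatenate $\varphi(\cdot,a_1,\theta)$, $\varphi(1,\beta(\cdot),\theta)$, and the reverse of $\varphi(\cdot,a_2,\theta)$. By (4), this joins $a_1$ to $a_2$ within $\{V_\theta\le\varepsilon\}$. For small $\varepsilon$, that set lies in a union of disjoint open balls centered at the finitely many points of $\mathcal A_\theta$. Hence $a_1=a_2$.

Thus $\pi$ maps the compact neighborhood $\{e'\in E:(x^*,e')\in\overline B,\ \pi(e')\in O'\}$ of $e$ bijectively, and hence homeomorphically, onto $O'$. This proves the first assertion.

If $K$ is compact, then $E$ is a finite disjoint union of compact subsets of $\mathbb R^d$. Translating them apart embeds $E$ in $\mathbb R^d$. ∎

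### C. Arbitrary Target Sets

A regulator might try to store information in persistent internal motion, or in a continuum of equilibria. The following results allow for this.

**Lemma 3.** *Each $\theta_0\in\Omega$ has a compact neighborhood $O_0$ that admits continuous maps $\zeta:O_0\to\mathbb R^d$ whose fibers have arbitrarily small diameter.*

*Proof.* Take $a=(x^*,q,\xi_0)\in\mathcal A_{\theta_0}$, and choose $O_0$ with $\{a\}\times O_0\subset S$. Let $\zeta(\theta)$ be the $\xi$-component of $\varphi(1,a,\theta)$. Then $|g(q,\zeta(\theta))-\theta|\le\varrho(\varepsilon)$, so all fibers have diameter at most $2\varrho(\varepsilon)$. ∎

**Theorem 2.** *Suppose that (S1) holds, and consider a synergistic regulator of order $d$. Let $k\ge1$.*

1. *If there is a continuous $\gamma:\mathbb B\subset\mathbb R^k\to\Omega$ with $\gamma(v)\ne\gamma(-v)$ for all $v\ne0$, then $d\ge k$.*
2. *If the regulator is bounded and $\Omega$ is a compact topological $k$-manifold without boundary, then $d\ge k+1$.*

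*Proof.* 1) Apply Lemma 3 at $\gamma(0)$, and choose $r\in(0,1]$ with $\gamma(r\mathbb B)\subset O_0$. Take $\zeta$ with fibers of diameter less than $\min_{|v|=r}|\gamma(v)-\gamma(-v)|$. Then $\zeta\circ\gamma$ identifies no antipodal points of the sphere $|v|=r$, and (F4) gives $d\ge k$.

2) By part 1, it remains to exclude $d=k$. Since $E$ is compact, we can choose $(q,\xi_0)\in E$ at which the first coordinate of $\xi$ is largest. Put $a=(x^*,q,\xi_0)$ and apply Lemma 2 at $\theta_0=\pi(q,\xi_0)$. Choose an embedding $\gamma:\mathbb B\subset\mathbb R^k\to\Omega$ with $\gamma(0)=\theta_0$ and $\{a\}\times\gamma(\mathbb B)\subset S$.

Given $\varepsilon$, choose $\eta\in(0,1)$ such that $V(a,\gamma(v))\le\varepsilon$ for $|v|\le\eta$. Let $\zeta(v)$ be the $\xi$-component of

$$\varphi\big(\min\{1,|v|/\eta\},a,\gamma(v)\big).$$

By (4), $V_{\gamma(v)}\le2\varepsilon$ at this point. Therefore

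$$\zeta(0)=\xi_0,\qquad|g(q,\zeta(v))-\gamma(v)|\le\varrho(2\varepsilon),\qquad(\zeta(v)-\xi_0)_1\le\varrho(2\varepsilon).\tag{6}$$

The distance $|\gamma(v)-\gamma(-tv)|$ has a positive minimum over $|v|=1$, $t\in[0,1]$. By (5), (6) and uniform continuity of $g$ on the projection of $N$, there is $b>0$, independent of $\varepsilon$, such that $|\zeta(v)-\zeta(-tv)|\ge b$ for all these $(v,t)$ when $\varepsilon$ is small. Hence

$$v\mapsto\frac{\zeta(v)-\zeta(-tv)}{|\zeta(v)-\zeta(-tv)|},\qquad t\in[0,1],$$

is a homotopy of self-maps of $\mathsf S^{k-1}$. At $t=1$ the map is odd. At $t=0$ it omits the first coordinate vector once $\varrho(2\varepsilon)<b$, so it is null-homotopic. This contradicts (F4). ∎

## V. A Synergistic Regulator of Least Order

In this section Assumption 1 holds, $E\subset\mathbb R^d$ is a given compact set, and $\pi:E\to\Omega$ is a given surjective local homeomorphism. We first design a local adaptive law, then add a switching logic, and finally put the controller in the form (3).

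### A. Adaptation on a Covering Space

Let $K$ be a closed ball containing $E+\mathbb B$, and extend $\pi$ to a continuous $g:K\to\mathbb R^\ell$. By compactness and local injectivity, there is $\Delta>0$ such that distinct points of any fiber of $\pi$ are more than $2\Delta$ apart. Moreover, uniformly in $(\xi,\theta)\in K\times\Omega$,

$$|\xi|_{\pi^{-1}(\theta)}\to0\quad\text{as}\quad|\xi|_E+|g(\xi)-\theta|\to0.\tag{7}$$

Indeed, a sequence violating (7) would have a subsequence converging to some $(e,\pi(e))$, which is impossible because $\pi$ is open.

Use local coordinates in which $x^*=0$ and $Df_l(0)+Df_l(0)^\top$ is negative definite. Put $P(x,w):=f_l(x)+W(x)w$. There are $\alpha,r_0>0$ and $\rho\in(0,1)$ such that, for $|x|,|x'|\le r_0$ and $|w|\le\rho$,

$$\langle x-x',P(x,w)-P(x',w)\rangle\le-\alpha|x-x'|^2.\tag{8}$$

We take $r_0$ small enough that $W(x)$ has a smooth left inverse $L(x)$ on $r_0\mathbb B$. By the implicit function theorem, we can then take $\rho$ small enough that $P(\cdot,w)$ has a zero $\bar x(w)\in r_0\mathbb B$ with $|\bar x(w)|=O(|w|)$.

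By (7), we can decrease $\rho$ further so that, for each $(\xi,\theta)$ in

$$\Gamma:=\{(\xi,\theta)\in K\times\Omega:|\xi|_E\le\rho,\ |g(\xi)-\theta|\le\rho\},$$

exactly one point $h(\xi,\theta)\in\pi^{-1}(\theta)$ lies within distance $\Delta$ of $\xi$. The map $h:\Gamma\to E$ has a closed graph and is therefore continuous. Extend it to a uniformly continuous $h:K\times\mathbb R^\ell\to K$, using Tietze's theorem and projections onto balls. Let $\omega$ be a concave class-$\mathcal K_\infty$ modulus of continuity for both $g$ and $h$.

The local controller is

$$\begin{aligned}u&=\kappa_l(x)-\widehat W(x)g(\xi),&\hat\theta&:=g(\xi)-L(x)f_l(x),\\ \dot\xi&=\sigma(|y|)\,y/|y|,&y&:=h(\xi,\hat\theta)-\xi,\end{aligned}\tag{9}$$

with $\dot\xi=0$ when $y=0$. The speed $\sigma$ is chosen below. The estimate $\hat\theta$ is a static function of $(x,\xi)$ and costs no states. With $w:=\theta-g(\xi)$, we have

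$$\dot x=P(x,w),\qquad\theta-\hat\theta=L(x)P(x,w).\tag{10}$$

**Lemma 4.** *There is $M>0$, independent of $\sigma$ and $\theta$, such that any solution with $|x|\le r_0$, $|w|\le\rho$ and $|\dot\xi|\le v$ on $[0,t]$ satisfies*

$$|x(t)|\le\exp(-\alpha t)|x(0)|+M\max_{[0,t]}|w|,\tag{11}$$

$$|\hat\theta(t)-\theta|\le M\exp(-\alpha t)\big(|x(0)|+|w(0)|\big)+M\omega(v).\tag{12}$$

*Proof.* Inequality (11) follows from (8) with $x'=0$. For (12), fix $t$, put $x':=\bar x(w(t))$, and let $M_1$ be a sufficiently large constant. By (8), for almost all $\tau\le t$,

$$\tfrac{d}{d\tau}|x(\tau)-x'|\le-\alpha|x(\tau)-x'|+M_1|w(\tau)-w(t)|.$$

Concavity of $\omega$ gives $|w(\tau)-w(t)|\le(1+t-\tau)\omega(v)$. In particular,

$$|x(0)-x'|\le|x(0)|+M_1\big(|w(0)|+(1+t)\omega(v)\big).$$

By (10), $|\hat\theta(t)-\theta|\le M_1|x(t)-x'|$. Integrating the differential inequality gives (12), since $(1+t)\exp(-\alpha t)$ is bounded and integrable. ∎

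Next we ensure that the plant stays near the setpoint only if $w$ is small. Suppose that $|x|\le r<r_0$ and $|\dot\xi|\le v_0$ on $[t,t+1]$, with no restriction on $\theta\in\Omega$ or $\xi\in K$. Integrate $L(0)\dot x$ over this interval. Since $f_l(x)=O(r)$, $L(0)W(x)=I+O(r)$, and $w$ is bounded on $K\times\Omega$, we obtain

$$|w(t)|\le M_2r+\omega(v_0)\tag{13}$$

for a constant $M_2$. Fix $r,v_0>0$ so that the right side is at most $\rho$. Set

$$\sigma(p):=\min\Big\{v_0,\ \omega^{-1}\Big(\frac{\omega^{-1}(p/2)}{2M}\Big)\Big\},\qquad R:=\{(x,\xi):|x|\le r,\ |\xi|_E\le\rho\}.$$

Then (9) is continuous, and the following small-gain inequality holds:

$$M\omega\big(\sigma(2\omega(\beta))\big)\le\beta/2\qquad\forall\beta\ge0.\tag{14}$$

**Lemma 5.** *Consider solutions to (1), (9) in $R$.*

1. *Each complete solution converges to a point of $\{0\}\times\pi^{-1}(\theta)$.*
2. *For each $\varepsilon>0$ there is $\eta\in(0,\varepsilon)$ such that, for all $\theta\in\Omega$ and $e\in\pi^{-1}(\theta)$, the bound $\max\{|x(0)|,|\xi(0)-e|\}\le\eta$ implies $\max\{|x(t)|,|\xi(t)-e|\}\le\varepsilon$ for all $t$.*

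*Proof.* We begin with an observation. Suppose that $h(\xi,\theta)=e$ and $|\hat\theta-\theta|\le\beta$ on an interval. Then $\xi$ moves toward a point of $e+\omega(\beta)\mathbb B$. Whenever $|\xi-e|\ge\omega(\beta)+p$ with $p>0$, it follows that

$$\tfrac d{dt}|\xi-e|\le-\sigma(p)\,p/\operatorname{diam}K.\tag{15}$$

1) By (13), $(\xi(t),\theta)\in\Gamma$ for all $t$. The continuous function $h(\xi(t),\theta)$ takes values in a finite fiber, so it equals a constant $e$.

Let $\beta:=\limsup|\hat\theta-\theta|$, which is finite. Applying (15) with bounds slightly larger than $\beta$ gives $\limsup|\xi-e|\le\omega(\beta)$. Hence $\limsup|\dot\xi|\le\sigma(2\omega(\beta))$. Applying (12) from arbitrarily late initial times, and then (14), gives $\beta\le\beta/2$. Thus $\beta=0$, $\xi\to e$ and $w\to0$. Finally, (11) gives $x\to0$.

2) We may assume that $\varepsilon<\min\{r,\rho,\Delta\}$ and $\omega(\varepsilon)\le\rho$. Consider an interval $[0,t]$ on which the asserted bound holds. On it, $|w|\le\rho$ and $h(\xi,\theta)=e$. Put

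$$\beta:=\max\Big\{\omega^{-1}(\eta),\ \max_{[0,t]}|\hat\theta-\theta|\Big\}.$$

By (15), $|\xi-e|\le\omega(\beta)$ on $[0,t]$, so $|\dot\xi|\le\sigma(2\omega(\beta))$. By (12) and (14), $|\hat\theta-\theta|\le M(\eta+\omega(\eta))+\beta/2$ on $[0,t]$. Therefore

$$\beta\le\max\{\omega^{-1}(\eta),\ 2M(\eta+\omega(\eta))\}.$$

Also, (11) gives $|x|\le\eta+M\omega(\omega(\beta))$. For small $\eta$, chosen independently of $\theta$, $e$ and $t$, both $|x|$ and $|\xi-e|$ are thus at most $\varepsilon/2$ on $[0,t]$. By continuity, neither can ever reach $\varepsilon$. ∎

### B. Global Asymptotic Stability

Take $\eta$ from Lemma 5 for $\varepsilon=\min\{r,\rho\}/2$. Let $B\subset\mathcal X$ be the coordinate ball $|x|\le\eta$. Choose $e_1,\dots,e_J\in E$ so that every point of $E$ is within $\eta$ of one of them.

Let $U(x,q)$ be given by (F2) for the nominal system in (S3). There is $c_0>0$ with $U\ge c_0$ whenever $x\notin\operatorname{int}B$. Fix $\lambda>\max_\Omega|\theta|^2/(2c_0)$ and $q_0\in Q_0$.

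The logic set is $Q:=\{1,\dots,J\}\times(Q_0\cup\{*\})$, with the first index taken modulo $J$. Every jump into a mode with first index $i$ resets $\xi$ to $e_i$.

- **Approach mode $(i,q)$, $q\in Q_0$.** When $(x,q)\in C_0$ and $x\notin\operatorname{int}B$, the controller may flow with
$$u=\kappa_0(x,q)-\lambda\widehat W(x)W(x)^\top\nabla_xU(x,q),\qquad\dot\xi=0.$$
When $(x,q)\in D_0$ and $x\notin\operatorname{int}B$, it may jump to $(i,q')$ with $q'\in G_0(x,q)$. When $x\in B$, it may jump to $(i,*)$.
- **Adaptation mode $(i,*)$.** On $R$, the controller may flow according to (9). On the closure of $(\mathcal X\times K)\setminus R$, it may jump to $(i+1,q_0)$.

Denote the resulting flow and jump sets by $C$ and $D$. They are closed and cover $Z=\mathcal X\times Q\times K$. Extend the feedback and the controller vector field continuously from $C$ to $Z$. The basic conditions and (R3) hold.

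**Proposition 2.** *Augment this closed loop with the constant state $\theta\in\Omega$. The compact set*

$$\mathbf A:=\{(x^*,(i,*),e,\pi(e)):1\le i\le J,\ e\in E\}$$

*is GAS and is disjoint from $D\times\Omega$.*

*Proof.* Disjointness holds because $\{x^*\}\times E$ lies in the interior of $R$. Stability follows from (7) and part 2 of Lemma 5.

During flows in an approach mode,

$$\dot U\le-U-\lambda|W^\top\nabla_xU|^2+|\theta|\,|W^\top\nabla_xU|\le-U+\frac{|\theta|^2}{4\lambda}\le-\frac U2.$$

Jumps between approach modes multiply $U$ by at most $2/5$. Since $U\ge c_0$ during these flows and jumps, each uninterrupted stay in the approach modes is bounded in state and in hybrid time. It can end only with a jump to $(i,*)$ from $x\in B$.

Choose $e\in\pi^{-1}(\theta)$ and $i$ with $|e_i-e|\le\eta$. By Lemma 5, a solution that jumps into $(i,*)$ remains in the interior of $R$ and never jumps again. The first index advances cyclically, so every solution makes at most $J+1$ visits to adaptation modes.

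Maximal solutions are therefore bounded, and they are complete by (F1). Each ends with a complete flow in $R$, which converges to $\mathbf A$ by part 1 of Lemma 5. ∎

### C. Synergistic Form of the Controller

It remains to express this logic through a robust gap. The difficulty is that the best reset may depend on $\theta$. We avoid it by splitting each jump in two.

**Proposition 3.** *After finitely many logic values are added, the controller of Section V-B is a bounded synergistic regulator of order $d$ with finite targets.*

*Proof.* Let $V(z,\theta)$ be given by (F2) and Proposition 2. For $p'\in Q$, let $r_{p'}\in Q\times K$ be the controller state after a jump into $p'$. Let $D_{p'}$ be the closed set on which that jump is enabled. For $z=(x,p,\xi)$, define

$$b_{p'}(z):=\min\{1,|z|_{D_{p'}}\}+\max_{\theta\in\Omega}\Big(V(x,r_{p'},\theta)-\tfrac25V(z,\theta)\Big)_+ ,$$

where the distance to the empty set is infinite. This function is continuous and nonnegative, and it vanishes exactly on $D_{p'}$.

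Add the logic values $(p,p')\in Q\times Q$, and write $z[p']:=(x,(p,p'),\xi)$. On these new states, set $\kappa=0$, $F_c=0$, and

$$V(z[p'],\theta):=\tfrac12V(z,\theta)+b_{p'}(z).$$

Since $\mathbf A$ misses $D\times\Omega$,

$$V(z[p'],\theta)-V(x,r_{p'},\theta)\ge\tfrac1{10}V(z,\theta)+\min\{1,|z|_{D_{p'}}\}>0.\tag{16}$$

The extended $V$ is thus continuous, has compact sublevel sets, and still has zero set $\mathbf A$. Define

$$\begin{aligned}D_c(z)&:=\{(p,\xi)\}\cup\{((p,p'),\xi):p'\in Q\},\\ G_c(z)&:=\{((p,p'),\xi):p'\text{ minimizes }b_{p'}(z)\},\\ D_c(z[p'])&:=G_c(z[p']):=\{r_{p'}\}.\end{aligned}$$

These maps have the required semicontinuity and boundedness properties. At the original states,

$$\mu_\theta(z)=\Big(\tfrac12V(z,\theta)-\min_{p'}b_{p'}(z)\Big)_+ ,$$

which equals $V(z,\theta)/2>0$ on $D$. At the new states, $\mu_\theta$ is the left side of (16).

Let $\widetilde D$ be the union of $D$ and all new states. Then $\mu=\min_\theta\mu_\theta$ is continuous, nonnegative, and positive on $\widetilde D$. Each jump from $\widetilde D$ lowers $V_\theta$ by exactly $\mu_\theta\ge\mu$. Set

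$$\delta(z):=\frac{\mu(z)+|z|_{\widetilde D}}{1+|z|_C}$$

on the enlarged state space. This function is continuous and positive. On $C$ it equals $\mu+|z|_{\widetilde D}$. Outside $C$, we have $z\in\widetilde D$ and $\delta<\mu$. Hence $\{\mu\le\delta\}=C$ and $\{\mu\ge\delta\}=\widetilde D$.

The function $V_\theta$ is smooth near $C\supset\{\mu_\theta\le\delta\}$, and its growth along flows in $C$ is bounded by $u_\theta:=-V_\theta$. So (R2) holds and $\Psi_\theta\setminus\mathcal A_\theta$ is empty. All conditions for a robust synergistic controller are therefore met.

The closed loop (3) has the solutions of Section V-B, with each jump performed in two steps. A solution starting at a new state jumps immediately to an original state. Thus (R1) and (R3) are inherited. Finally, $\mathcal A_\theta$ consists of $J$ copies of the finite set $\pi^{-1}(\theta)$. ∎

This completes the proof of Theorem 1.

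## VI. Least Orders for Specific Uncertainty Sets

### A. Sparse, Rotational and Worst-Case Uncertainty

**Corollary 1.** *Suppose that Assumption 1 holds. The least order of a synergistic regulator is as follows.*

| | Parameter set $\Omega$ | Least order | Regulators compared |
|---|---|---|---|
| (a) | Vectors in $\mathbb B\subset\mathbb R^\ell$ with at most $s$ nonzero entries, $1\le s\le\ell$ | $\min\{2s,\ell\}$ | all |
| (b) | $(\mathbb B\times\{0\})\cup(\{0\}\times\mathbb B)\subset\mathbb R^k\times\mathbb R^k$ | $k+1$ | all |
| (c) | A set homeomorphic to $\mathsf S^k$ or $\mathbb{RP}^k$ | $k+1$ | bounded |
| (d) | The $k$-dimensional set $\Omega_k$ defined below | $2k+1$ | all |

*Here $k\ge1$. Each order is attained by a bounded regulator with finite targets. Order $2k+1$ suffices for every compact $\Omega$ of covering dimension $k$.*

*Proof.* (a) Any $2s$ columns of a Vandermonde matrix with $2s$ rows and distinct nodes are independent. So, for $2s\le\ell$, such a matrix embeds $\Omega$ in $\mathbb R^{2s}$. Theorem 1 gives the upper bound.

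For the lower bound, identify $\mathbb R^2$ with the plane $v_1+v_2+v_3=0$. Define

$$t_i(v):=\big(v_i-\max_{j\ne i}v_j\big)_+,\qquad\gamma_0(v):=(t_1-t_2,\ t_3).$$

At most one $t_i$ is nonzero. Hence $\gamma_0(v)$ has at most one nonzero entry and determines $(t_1,t_2,t_3)$.

Suppose that $\gamma_0(v)=\gamma_0(-v)$. No coordinate of $v$ can be both a strict maximum and a strict minimum, so both sides vanish. The maximum and the minimum of the three coordinates are then each attained at least twice, which forces $v=0$.

Let $n:=\min\{s,\ell-s\}$. Take the product of $n$ copies of $\gamma_0$ and $s-n$ copies of the identity on $\mathbb R$, pad with zeros, and rescale. The values have at most $s$ nonzero entries, and the domain has dimension $s+n=\min\{2s,\ell\}$. Part 1 of Theorem 2 applies.

(b) The map $(\theta_1,\theta_2)\mapsto(\theta_1+\theta_2,|\theta_2|)$ embeds $\Omega$ in $\mathbb R^{k+1}$. For the lower bound, fix a unit vector $\nu\in\mathbb R^k$ and put

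$$\gamma(v,t):=\Big((|v|-t_+)_+\frac v{|v|},\ (t-|v|)_+\,\nu\Big),$$

with first block zero when $v=0$. This maps the unit ball of $\mathbb R^{k+1}$ continuously into $\Omega$. For $t\ge0$ we have $\gamma(-v,-t)=(-v,0)$. Equality with $\gamma(v,t)$ forces $v=0$, and then $t=0$. Apply part 1 of Theorem 2.

(c) Both spaces are covered by $\mathsf S^k\subset\mathbb R^{k+1}$. Apply Theorem 1 and part 2 of Theorem 2.

(d) Every compact metric space of dimension $k$ embeds in $\mathbb R^{2k+1}$ [21], which gives the upper bound. Let $\Sigma$ be the set of unit vectors in $\mathbb R^{2k+2}$ with at most $k+1$ nonzero entries. Put

$$\Omega_k:=\{0\}\cup\bigcup_{j\ge0}2^{-j}\Sigma .$$

This compact set is a countable union of $k$-spheres and a point, so its dimension is $k$.

Suppose that $d\le2k$. By Lemma 3 at $\theta_0=0$ and rescaling, there are continuous maps $\zeta:\Sigma\to\mathbb R^d$ with arbitrarily small fibers. Take the map $\gamma$ from (a) with $s=k+1$ and $\ell=2k+2$, restricted to $\mathsf S^{2k+1}$. Consider

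$$v\mapsto|\gamma(v)|\Big(1,\ \zeta\big(\gamma(v)/|\gamma(v)|\big)\Big)\in\mathbb R^{d+1},$$

extended continuously by zero where $\gamma(v)=0$. By (F4), it identifies some $v$ and $-v$. Since $\gamma(v)\ne\gamma(-v)$, their common norm is nonzero, and their normalizations lie in one fiber of $\zeta$. These normalizations are at least

$$\min_v|\gamma(v)-\gamma(-v)|\,\big/\max_v|\gamma(v)|>0$$

apart. This is a contradiction when the fibers are small enough. ∎

**Remark 1.** Case (a) with $s=\ell$ shows that the order in [1] is optimal for a ball. No reduction is possible until $s<\ell/2$. In case (b), any linear map that is injective on $\Omega$ has rank $2k$, so for $k\ge2$ the least order cannot be reached by compressing $\theta$ linearly.

**Remark 2.** Switching can lower the order. Consider a bounded regulator with finite targets that never jumps, has a connected state space $Z$, and has a locally Lipschitz closed-loop vector field. The basins of the points of $\mathcal A_\theta$ are open and partition $Z$, so $\mathcal A_\theta$ is a single point. By Lemma 1, $\Omega$ itself then embeds in $\mathbb R^d$. For $\Omega\cong SO(3)\cong\mathbb{RP}^3$, this requires $d\ge5$ [22]. With jumps, the least order of a bounded regulator is four, and it is attained by the unit quaternions.

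### B. Obstacle Avoidance

The example in [1] is a planar vehicle with velocity $u+\theta$ moving outside a disk. If the drift $\theta$ is known to lie on an arc, Theorem 1 reduces the order from two to one. If only its nonzero magnitude is known, every bounded synergistic regulator needs two states, by case (c). If it is only known to have norm at most one and to be parallel to one of the two axes, every synergistic regulator needs two states, by case (a). The same lower bounds rule out the two plans in Section I-A.

### C. Controllers That Jump at the Target

The lower bounds rest on $\mathcal A_\theta\cap D=\emptyset$, which follows from $\delta>0$. The basic conditions alone do not imply these bounds.

**Proposition 4.** *Consider $\dot x=u+\theta$ on $\mathbb R^\ell$. Let $Q$ be finite, let $K\subset\mathbb R^n$ be a closed ball, and let $g:Q\times K\to\mathbb R^\ell$ be continuous with $\Omega\subset g(Q\times K)$. There is a hybrid controller with $n+1$ real states that satisfies the basic conditions and, for each $\theta\in\Omega$, renders a compact subset of $\{x=0\}$ GAS.*

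*Proof.* Let $\chi\in Q\times K$ be constant during flows, let $\tau\in[0,6]$ satisfy $\dot\tau=1$, and apply $u=-x-g(\chi)$. When $\tau=6$, reset $\tau$ to zero and choose $\chi^+$ to minimize $|g(\chi^+)-x-g(\chi)|$. The basic conditions hold.

Put $w:=\theta-g(\chi)$ and $y:=x-w$. During flows, $\dot w=0$ and $\dot y=-y$. Since $x+g(\chi)=\theta+y$ and $\theta$ is in the image of $g$, jumps satisfy

$$|w^+|\le2|y|,\qquad|y^+|\le3|y|+|w|.$$

The proper continuous function $\Lambda:=\exp(\tau/2)|y|+2|w|$ does not increase during flows. At jumps, $\Lambda^+\le7|y|+|w|\le\Lambda/2$. Jumps occur every six time units, so the zero set of $\Lambda$ is GAS. ∎

For $s$-sparse parameters, let $q$ encode the support and $\xi$ the values. This uses $s+1$ states, with $g$ linear in each mode. Taking $g$ to be a space-filling curve gives two states for every compact $\Omega$.

## VII. Conclusion

For the matched setpoint problem considered here, the least order of a bounded synergistic regulator with finite targets depends only on the topology of the parameter set. Logic modes allow the controller to replace $\Omega$ by a finite covering space, and they allow no further saving. For balls, sparse parameters and the worst case in each dimension, the resulting orders remain optimal without boundedness or finiteness of the targets.

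The construction gives continuous feedback laws, but it does not control their Lipschitz constants, the convergence rate, or the number of modes. We leave open an exact formula for general $\Omega$ when the target sets may be infinite or the controller state may be unbounded.
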